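# How Much Do Counts Reveal? The Optimal Accuracy Bound for Order-Blind State Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that ignores input order can only guess a product of group elements within a coset of the commutator subgroup. For a finite group with uniform inputs, Zhang and Li bounded its advantage over uniform guessing by $O(\sqrt t\,2^{-t/2})$ at length $t$. We determine the optimal bound. Over all finite groups, the largest advantage is $(c_*+o(1))\big((1+\sqrt3)/4\big)^t$, with an explicit constant $c_*\approx2.473$. At every sufficiently large length, $\mathrm{SL}(2,3)$ attains the maximum exactly, and we classify the groups that tie with it. We also find the exact exponential rate for every finite group and every i.i.d. input law. Finally, we show that optimal order-blind accuracy converges to $1/|[G,G]|$ for every group $G$, finite or infinite, whenever the i.i.d. inputs generate it.

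## 1 Introduction

The state reached after a sequence of updates usually depends on their order. Group composition isolates this dependence and has become a standard test of state tracking in neural networks (Liu et al., 2023; Li et al., 2025). To interpret a partial score on this test, one needs to know how well a model could do by counting its inputs.

Zhang and Li (2026) observed Transformers whose accuracy settles near $1/f$, where $f=|[G,G]|$, and whose predictions barely respond to shuffling. Their Theorem 2 shows that, for a finite group with uniform inputs, the best accuracy $C_t$ available from counts satisfies

$$
0\le C_t-\frac1f\le\Big(1-\frac1f\Big)\sqrt{\frac{t+3}{2^{t+1}}}. \tag{1}
$$

Their lower bound on the excess is $(1-1/f)|G|^{-t}$. They also prove convergence for input laws of full support, leaving aside restricted alphabets and infinite groups.

The proof of (1) passes through a second moment, and this step turns out to lose an exponential factor for every group. We estimate the first moment directly. In dimension two, an average over all orderings can be written as an integral of commuting products over a sphere. The geometry of finite rotation groups then determines the answer.

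1. **The optimal group-independent bound.** We determine its exponent, its leading constant, and the groups that attain it at all large lengths (§3).
2. **An exact rate for each task.** We express the decay rate as a spectral radius, for any finite group and any i.i.d. input law (§4.1).
3. **The limit for arbitrary groups.** We remove both finiteness and full support from the convergence theorem (§4.2).

## 2 Background and preliminaries

**Order-blind prediction.** Let $x_1,\dots,x_t$ be independent with law $\nu$ on a group $G$. Unless stated otherwise, $G$ is finite and $\nu$ is uniform. Write $q_t=x_1\cdots x_t$, let $M$ be the multiset of inputs, and put

$$
D_M(g)=\Pr(q_t=g\mid M),\qquad C_t=\mathbb E\max_g D_M(g).
$$

Thus $C_t$ is the highest accuracy of a predictor that sees only $M$.

**Excess accuracy.** Let $K=[G,G]$ and $f=|K|$. All orderings of $M$ have products in one coset $F(M)$ of $K$, so $C_t\ge1/f$. We call $\varepsilon_t(G)=C_t-1/f$ the *excess*.

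**Representations.** Let $\mathcal N$ be the set of inequivalent irreducible unitary representations $\rho$ of dimension $d_\rho>1$. The *weight* of $\rho$ is $w_\rho=d_\rho^2/|G|$. These weights sum to $1-1/f$. A *twist* of $\rho$ is its product with one of the $|G|/f$ one-dimensional characters.

**Two constants.** Throughout,

$$
\lambda_*=\frac{1+\sqrt3}{4}\approx.6830,\qquad
\lambda_\circ=\frac{1+2\sqrt{7/3}}{6}\approx.6758.
$$

## 3 The optimal bound for uniform inputs

Which group lets an order-blind model gain the most? For long inputs, the answer is the binary tetrahedral group $T\cong\mathrm{SL}(2,3)$, of order 24.

**Theorem 1 (Optimal order-blind bound).** *Let inputs be i.i.d. and uniform on a finite group $G$.*

*(a) For every $t\ge1$,*

$$
0\le C_t-\frac1f\le40\Big(1-\frac1f\Big)\lambda_*^{\,t}.
$$

*(b) There is a constant $t_0$, independent of $G$, such that for every $t\ge t_0$,*

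$$
\varepsilon_t(G)\le\varepsilon_t(T)
\qquad\text{and}\qquad
\varepsilon_t(G)\le\frac87\Big(1-\frac1f\Big)\varepsilon_t(T).
$$

*For non-abelian $G$, each is an equality if and only if $G/Z(G)\cong A_4$ and $f=8$.*

*(c) As $t\to\infty$, $\varepsilon_t(T)=(c_*+o(1))\lambda_*^{\,t}$. With $p=(3-\sqrt3)/2$, the constant is*

$$
c_*=\frac{8}{\pi\sqrt3}\sum_{k\in\mathbb Z}
\frac{\cos(2\pi k/3)}{(1-16k^2)\big(1+(16k^2-1)p^2\big)}\approx2.473. \tag{2}
$$

For $t\ge t_0$, the smallest number that can replace the square root in (1) is therefore exactly $\frac87\varepsilon_t(T)$. The explicit bound (a) is smaller than (1) from $t=58$ onward, by a factor that grows exponentially. At shorter lengths (1) remains the better estimate. The proof is in Apps. A.1–A.5.

For the non-abelian groups of order eight, the excess has a closed form.

**Proposition 1 (An exact finite-length excess).** *For $G=D_4$ or $Q_8$ and every $t\ge1$,*

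$$
C_t=\frac12+\Big(\frac{1+\sqrt3}4\Big)^{t+1}+\Big(\frac{1-\sqrt3}4\Big)^{t+1}.
$$

At $t=8,12,17$, the excesses are .0323, .0070, and .0010, matching the values enumerated by Zhang and Li.

## 4 Beyond the worst case

### 4.1 The rate for a given group and alphabet

We next ask how quickly the advantage disappears for one fixed task. Suppose the support $\Sigma$ of $\nu$ generates $G$. Attach a complex number $z_x$ of modulus one to each letter, and define

$$
A_\rho(z)=\sum_{x\in\Sigma}\nu(x)z_x\rho(x),\qquad
\lambda(G,\nu)=\max_{\rho\in\mathcal N}\max_z\operatorname{spr}A_\rho(z),
$$

where $\operatorname{spr}$ denotes spectral radius.

**Theorem 2 (Exact exponential rate).** *Let $G$ be finite and non-abelian, and let the support $\Sigma$ of $\nu$ generate $G$. Then $\lambda=\lambda(G,\nu)$ lies in $(0,1)$. For some $c=c(G,\nu)$ and every $t\ge1$,*

$$
\frac{\lambda^t}{f}\le C_t-\frac1f\le c\,(t+1)^{|\Sigma|+d_{\max}-2}\lambda^t,
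$$

*where $d_{\max}=\max_\rho d_\rho$. If $\nu(x)=\nu(x^{-1})$ for all $x$, then*

$$
\lambda(G,\nu)=\max_{\rho\in\mathcal N}\ \max_{\|v\|=1}\ \mathbb E_{x\sim\nu}\,|v^*\rho(x)v|. \tag{3}
$$

An infinite group with finite $f$ and a finite generating alphabet reduces to a finite quotient, so the theorem covers that case too (App. A.6). For uniform inputs we write $\lambda(G)$.

**Corollary 1 (Possible rates).** *Let $G$ be finite and non-abelian.*

*(a) If $G$ has a two-dimensional irreducible representation whose image modulo scalars is the Klein four-group $V_4$ or $A_4$, then $\lambda(G)=\lambda_*$. Otherwise $\lambda(G)\le\lambda_\circ=\lambda(S_3)$.*

*(b) If $d$ is the least dimension in $\mathcal N$, then*

$$
\lambda(G)\le\frac{1+(d-1)\sqrt{d+1}}{d^2}.
$$

*Equality holds exactly when some irreducible representation of dimension $d$ has an orbit of $d^2$ lines with all squared overlaps equal to $1/(d+1)$.*

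### 4.2 The limit for arbitrary groups

Does the class-size limit require a finite group, or even finite classes? It requires neither.

**Theorem 3 (The class-size limit in every group).** *Let $\nu$ be a discrete probability law whose support generates a group $G$. Under i.i.d. inputs from $\nu$, $C_t$ is non-increasing and converges to $1/|[G,G]|$, where $1/\infty=0$.*

The proof is in App. A.7. The alphabet need not be finite or closed under inversion. Generation is no restriction, since $G$ can always be replaced by the subgroup that the inputs generate.

## 5 Related work

**Order-blind accuracy.** Zhang and Li (2026) introduced $C_t$, and (1) is the best earlier group-independent bound known to us. We follow their Fourier setup and use their second-moment identity, based on Alexeev and Zograf (2011), in dimensions three and above. Theorem 3 borrows the idea of special blocks from their elementary convergence proof.

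**Commuting probabilities.** Cherniavsky et al. (2017) study the probability that a fixed reordering preserves a random product. Levit and Shwartz (2026) give asymptotics for the probability that all inputs commute, which is the event that counts determine the product. The excess also measures partial information outside this event.

**Symmetrized products.** The Weyl calculus of the Pauli matrices is given by a distribution supported on a sphere (Anderson, 1969; Schwonnek and Werner, 2018). Lemma 1 is a polynomial form of that known fact, for which we include a short proof.

**Extremal orbits.** Our orbit estimates use the Hermite interpolation method, as in Cohn and Kumar (2007) and Słomczyński and Szymusiak (2016), and the fourth-moment inequality of Welch (1974). The equality configurations in Corollary 1(b) are known as SIC-POVMs. For Weyl–Heisenberg groups, the underlying inequality for matrix coefficients is known (Feng and Luo, 2022; see also Cuffaro and Fuchs, 2024). Theorem 2 connects it to prediction from counts.

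## 6 Conclusion

The advantage available without input order decays at a rate that can be read from the representations of the group. Under uniform inputs, the slowest rate is $(1+\sqrt3)/4$, and $\mathrm{SL}(2,3)$ is exactly extremal at all large lengths. We have not optimized the constant 40 or computed $t_0$. Identifying the extremal groups at short lengths remains open.

## References

N. Alexeev and P. Zograf. Hultman numbers, polygon gluings and matrix integrals. arXiv:1111.3061, 2011.

R. F. V. Anderson. The Weyl functional calculus. *Journal of Functional Analysis*, 4:240–267, 1969.

Y. Cherniavsky, A. Goldstein, V. E. Levit, and R. Shwartz. Hultman numbers and generalized commuting probability in finite groups. *Journal of Integer Sequences*, 20, 2017.

H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. *Journal of the American Mathematical Society*, 20:99–148, 2007.

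G. Cuffaro and C. A. Fuchs. Quantum states with maximal magic. arXiv:2412.21083, 2024.

L. Feng and S. Luo. From stabilizer states to SIC-POVM fiducial states. *Teoreticheskaya i Matematicheskaya Fizika*, 213(3):505–522, 2022.

V. E. Levit and R. Shwartz. Higher commutativity in finite groups: Exact asymptotics and finite spectrum. arXiv:2605.02071, 2026.

B. Z. Li, Z. C. Guo, and J. Andreas. (How) do language models track state? *ICML*, 2025.

B. Liu, J. T. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.

R. Schwonnek and R. F. Werner. Properties of the Wigner distribution for $n$ arbitrary operators. arXiv:1802.08343, 2018.

W. Słomczyński and A. Szymusiak. Highly symmetric POVMs and their informational power. *Quantum Information Processing*, 15, 2016. arXiv:1402.0375.

L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20:397–399, 1974.

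Z. Zhang and Y. Li. Tracking states or tracking cosets? An algebraic account of learned state tracking. arXiv:2609.29951, 2026.

## A Proofs

Inputs are uniform in Apps. A.1–A.5. We bound the contribution of each representation, compute the tetrahedral contribution asymptotically, and then limit the weight that a group can place on it.

### A.1 Reduction to single representations

**From accuracy to Fourier coefficients.** For $d\times d$ matrices, put $\langle A,B\rangle=d^{-1}\operatorname{Re}\operatorname{tr}(AB^*)$ and $|A|=\langle A,A\rangle^{1/2}$. Let $S_\rho=\sum_gD_M(g)\rho(g)$. In the Fourier inversion formula at $g\in F(M)$, each one-dimensional character contributes $1/|G|$. Hence

$$
D_M(g)-\frac1f=\sum_{\rho\in\mathcal N}w_\rho\langle S_\rho,\rho(g)\rangle
\qquad(g\in F(M)). \tag{4}
$$

It follows that

$$
\varepsilon_t(G)\le\sum_{\rho\in\mathcal N}w_\rho\beta_t(\rho),\qquad
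\beta_t(\rho):=\mathbb E\max_{g\in F(M)}\langle S_\rho,\rho(g)\rangle\le\mathbb E|S_\rho|. \tag{5}
$$

Equations (4) and (5) hold for any input law.

**Dimensions three and above.** Zhang and Li (2026, App. A.1.1) prove that, under uniform inputs, an irreducible representation of dimension $d$ satisfies

$$
\mathbb E|S_\rho|^2=d^{-t-1}\left[\binom{d+t+1}{t+2}-\binom{d}{t+2}\right].
$$

The bracket is a polynomial in $d$ of degree $t+1$ with nonnegative coefficients. The right side is therefore non-increasing in $d$, and at $d=3$ it is at most $3^{-t-1}\binom{t+4}2$. For $d_\rho\ge3$ we obtain

$$
\mathbb E|S_\rho|\le(t+4)3^{-t/2}\le(t+4)(.85)^t\lambda_*^t\le5\lambda_*^t. \tag{6}
$$

### A.2 Two-dimensional representations as integrals over a sphere

**Passing to quaternions.** Let $d_\rho=2$. Write $\rho(x)$ as a scalar times a matrix $u(x)\in SU(2)$, and identify $SU(2)$ with the unit quaternions. Our inner product becomes the Euclidean one on $\mathbb R^4$.

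The set $\Gamma=\{\pm u(x):x\in G\}$ is a finite group with $[\Gamma,\Gamma]=\rho(K)$. Its rotation group $H=\Gamma/\{\pm1\}$ is a quotient of $G$, which we call the *type* of $\rho$. Irreducibility excludes cyclic $H$. By the classification of finite rotation groups, $H$ is $V_4$, a dihedral group of order $2k\ge6$, $A_4$, $S_4$, or $A_5$, each unique up to conjugacy.

Attach independent random signs to the $u(x_j)$. This gives independent uniform elements $u_1,\dots,u_t$ of $\Gamma$. Define

$$
S=\frac1{t!}\sum_{\theta}u_{\theta(1)}\cdots u_{\theta(t)},\qquad
\Psi(y)=\max\{\langle y,g\rangle:g\in u_1\cdots u_t[\Gamma,\Gamma]\},
$$

where $\theta$ runs over all permutations. The scalar factors do not depend on the ordering, so

$$
|S_\rho|=|S|,\qquad\beta_t(\rho)=\mathbb E\Psi(S).
$$

In particular, $\beta_t(\rho)$ depends only on the type. The function $\Psi$ is positively homogeneous and 1-Lipschitz.

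**Removing the sum over orderings.** Write a quaternion as $u=a+b$, with real part $a$ and imaginary part $b\in\mathbb R^3$. For $n$ on the unit sphere of $\mathbb R^3$, define the complex numbers

$$
\phi_u(n)=a+i\,b\cdot n,\qquad
P(n)=\prod_j\phi_{u_j}(n),\qquad
R(n)=\sum_j i(b_j\cdot n)\prod_{k\ne j}\phi_{u_k}(n).
$$

Let $\sigma$ be the uniform probability measure on the sphere.

**Lemma 1 (Sphere formula).** *For any quaternions $u_1,\dots,u_t$,*

$$
S=\int\big[\operatorname{Re}(P+R)+n\operatorname{Im}(2P+R)\big]\,d\sigma(n).
$$

*Proof.* Both sides are symmetric and real-multilinear. By polarization, we may take every $u_j$ equal to $a+rm$, where $m$ is a unit imaginary quaternion. Put $h(y)=(a+iry)^t$. The left side is $\operatorname{Re}h(1)+m\operatorname{Im}h(1)$.

The variable $y=m\cdot n$ is uniform on $[-1,1]$, and $\mathbb E[n\mid y]=ym$. Also $P=h(y)$ and $R=yh'(y)$. Since $h(-1)=\overline{h(1)}$,

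$$
\frac12\int_{-1}^1(yh)'\,dy=\operatorname{Re}h(1),\qquad
\frac12\int_{-1}^1(y^2h)'\,dy=i\operatorname{Im}h(1).
$$

These give the scalar and vector parts of the formula. ∎

**Taking expectations.** Put $L(n)=\mathbb E_{u\in\Gamma}|\phi_u(n)|$. We have $\phi_u(n)=v^*uv$, where $v$ is a unit eigenvector of the matrix $n$ with eigenvalue $i$. Every unit vector of $\mathbb C^2$ arises in this way.

Schur orthogonality gives $\mathbb E|\phi_u(n)|^2=1/2$ and $\mathbb E(2a)^2=1$. Therefore $\mathbb E(b\cdot n)^2=1/4$ and $\mathbb E|b\cdot n|\le1/2$. By independence, $\mathbb E|P|=L^t$ and $\mathbb E|R|\le\frac t2L^{t-1}$. Lemma 1 now gives

$$
\mathbb E|S|\le\int\Big(2L^t+\frac t2L^{t-1}\Big)d\sigma. \tag{7}
$$

### A.3 An explicit bound at every length

**Lemma 2 (Moment comparison).** *Let $r$ take values in $[0,1]$ and $\tilde r$ in $\{r_0,1\}$, where $0<r_0\le1$. If $\mathbb Er^2=\mathbb E\tilde r^2$ and $\mathbb Er^4\ge\mathbb E\tilde r^4$, then $\mathbb Er\le\mathbb E\tilde r$. Equality forces $r\in\{r_0,1\}$ almost surely.*

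*Proof.* The polynomial $\delta(y)=(y-r_0)^2(1-y)(y+1+2r_0)$ is nonnegative on $[0,1]$, where it vanishes only at $r_0$ and $1$. Expanding it gives constants $\gamma_0,\gamma_2$ with

$$
2r_0(1+r_0)^2y=\gamma_0+\gamma_2y^2-y^4-\delta(y).
$$

Compare expectations at $y=r$ and $y=\tilde r$. ∎

For types $V_4$ and $A_4$, choose coordinates in which $\Gamma$ is, respectively,

$$
Q_8=\{\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}
\quad\text{or}\quad
T=Q_8\cup\{\tfrac12(\pm1\pm\mathbf i\pm\mathbf j\pm\mathbf k)\}.
$$

Set $s=|n_1|+|n_2|+|n_3|\in[1,\sqrt3]$ and $\kappa=(\sqrt3-1)/24$.

**Lemma 3 (Orbit averages).** *For types $V_4$ and $A_4$, $L(n)\le\lambda_*-\kappa(\sqrt3-s)$, with equality when $s=\sqrt3$. For every other type, $L(n)\le\lambda_\circ$. The dihedral type of order six attains $\lambda_\circ$.*

*Proof.* For $V_4$, we have $L=(1+s)/4$, which suffices.

For $A_4$,

$$
12L=1+s+\sum_{\eta}\sqrt{1+(\eta\cdot n)^2},
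$$

where $\eta$ runs over the four vectors in $\{\pm1\}^3$ modulo sign. The four squares $(\eta\cdot n)^2$ sum to 4, and one of them is $s^2$. Cauchy–Schwarz on the other three terms gives

$$
12L\le h(s):=1+s+\sqrt{1+s^2}+\sqrt{21-3s^2},
$$

with equality at $s=\sqrt3$. On $[1,\sqrt3]$,

$$
h''(s)=(1+s^2)^{-3/2}-63(21-3s^2)^{-3/2}\le2^{-3/2}-63\cdot18^{-3/2}<0.
$$

Since $h(\sqrt3)=12\lambda_*$ and $h'(\sqrt3)=12\kappa$, the tangent line gives the claim.

For the dihedral type of order $2k\ge6$, the group $\Gamma$ consists of $\cos\alpha+\mathbf k\sin\alpha$ and $\mathbf i\cos\alpha+\mathbf j\sin\alpha$, with $\alpha\in(\pi/k)\mathbb Z$. Write $(n_1,n_2)=\tau(\cos\varphi,\sin\varphi)$ with $0\le\tau\le1$. Then

$$
2L=\mathbb E_\alpha\sqrt{1-\tau^2\sin^2\alpha}+\tau\,\mathbb E_\alpha|\cos(\alpha-\varphi)|.
$$

For every $k\ge3$, both $\sin^2\alpha$ and $\cos^2(\alpha-\varphi)$ have mean $1/2$ and second moment $3/8$. Lemma 2 bounds each expectation by its value at $k=3$, $\varphi=0$. By Cauchy–Schwarz,

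$$
6L\le1+2\sqrt{1-3\tau^2/4}+2\tau\le1+2\sqrt{7/3}.
$$

Equality holds at $k=3$, $\varphi=0$, $\tau^2=16/21$.

Finally, the rotation groups $S_4$ and $A_5$ properly contain $A_4$. The $A_4$-invariant polynomials of degree at most three are spanned by $1$, $|n|^2$, and $n_1n_2n_3$. No larger rotation group preserves $n_1n_2n_3$, because its maxima on the sphere form a tetrahedron. Thus $H$-orbit averages equal spherical averages up to degree three.

It follows that $|\phi_u(n)|^2=(1+n\cdot unu^{-1})/2$ shares its first three moments with the uniform law on $[0,1]$. So does the uniform law on the two points $y_\pm=(1\pm3^{-1/2})/2$. The cubic agreeing with $\sqrt y$ and its derivative at $y_\pm$ lies above $\sqrt y$, since the fourth derivative of $\sqrt y$ is negative. Hence

$$
L\le\tfrac12(\sqrt{y_+}+\sqrt{y_-})=\tfrac12\sqrt{1+\sqrt{2/3}}<.674<\lambda_\circ.\qquad∎
$$

**Proof of Theorem 1(a).** The variable $s$ is the maximum of eight variables $\eta\cdot n$, each uniform on $[-\sqrt3,\sqrt3]$. Its density is therefore at most $4/\sqrt3$. For types $V_4$ and $A_4$ and $0\le y\le\sqrt3-1$, Lemma 3 gives

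$$
\frac t2\int_{s\le\sqrt3-y}L^{t-1}d\sigma
\le\frac{2}{\sqrt3\,\kappa}(\lambda_*-\kappa y)^t
\le38(\lambda_*-\kappa y)^t. \tag{8}
$$

Taking $y=0$ and using (7) yields $\mathbb E|S|\le40\lambda_*^t$. For every other type,

$$
\mathbb E|S|\le\Big(2+\frac{t}{2\lambda_\circ}\Big)\lambda_\circ^t
\le(2+.74t)(.99)^t\lambda_*^t\le30\lambda_*^t, \tag{9}
$$

because $t(.99)^t<37$. Substitute these estimates and (6) into (5). ∎

**Proof of Proposition 1.** For type $V_4$, $S$ is a real multiple of $u_1\cdots u_t$ and $[\Gamma,\Gamma]=\{\pm1\}$. Thus $\Psi(S)=|S|$. Signs do not affect $|S|$, so $4^t\mathbb E|S|$ is the sum of the norms of the coefficients of

$$
(z_0+y)^t,\qquad y=z_1\mathbf i+z_2\mathbf j+z_3\mathbf k,
$$

in the commuting variables $z_0,\dots,z_3$. Since $y^2=-(z_1^2+z_2^2+z_3^2)$, the corresponding sum for $y^k$ is $3^{\lceil k/2\rceil}$. For odd $k$, this uses the fact that the three quaternion components involve different monomials. Hence

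$$
\beta_t(\rho)=4^{-t}\sum_k\binom tk3^{\lceil k/2\rceil}
=2\lambda_*^{t+1}+2\Big(\frac{1-\sqrt3}4\Big)^{t+1}. \tag{10}
$$

For $D_4$ and $Q_8$, the sum (4) has a single term, of type $V_4$ and weight $1/2$. ∎

### A.4 The tetrahedral constant

Take $\Gamma=T$, so that $[\Gamma,\Gamma]=Q_8$. We will prove

$$
\lambda_*^{-t}\,\mathbb E\Psi(S)\longrightarrow2c_*. \tag{11}
$$

This implies Theorem 1(c). Indeed, for $G=T$, the set $\mathcal N$ consists of three twists of the quaternion representation and one representation of dimension three. The twists contribute identical terms to (4) and have total weight $1/2$. The remaining term is negligible by (6).

**Restricting to small caps.** Let $\iota_n$ be the embedding of $\mathbb C$ in the quaternions that sends $i$ to $n$. By (8), the terms containing $P$ in Lemma 1 have expected norm $O(\lambda_*^t/t)$. The remaining integrand is $\iota_n(R(n))$, which is unchanged by $n\mapsto-n$.

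Let $m$ range over the four vectors $(1,\pm1,\pm1)/\sqrt3$. Fix $B>0$, and parametrize a cap around $m$ by

$$
n_\xi=\sqrt{1-|\xi|^2/t}\;m+\xi/\sqrt t,\qquad \xi\in m^\perp,\quad|\xi|\le B.
$$

Define $S_m=2\int_{\text{cap}}\iota_n(R(n))\,d\sigma$. For large $t$, the four caps and their antipodes are disjoint, and $s\le\sqrt3-B^2/(2t)$ outside them. Thus (8) gives

$$
\limsup_{t\to\infty}\lambda_*^{-t}\,\mathbb E\Big|S-\sum_mS_m\Big|\le38e^{-\kappa B^2/2}. \tag{12}
$$

**Changing the input law.** Fix $m$ and abbreviate $\phi_u(m)$ to $\phi_u$. Put $\zeta=e^{2\pi i/3}$ and $\omega=\iota_m(\zeta)\in T$. Every $u\in T$ has the form $\omega^ky$ with $y\in Q_8$, and then

$$
\phi_u=\zeta^k\phi_y,\qquad\phi_y\in\{\pm1,\pm i/\sqrt3\}. \tag{13}
$$

Thus $|\phi_u|=1$ on the six elements $\pm\omega^k$, and $|\phi_u|=1/\sqrt3$ on the other eighteen, which we call *outer*.

Define the probability law $\nu_m(u)=|\phi_u|/(24\lambda_*)$. The four laws $\nu_m$ are distinct, and each gives its outer elements total mass $p=(3-\sqrt3)/2$. Write $\mathbb E_m$ for expectation under i.i.d. inputs from $\nu_m$. For any function $X$ of the inputs,

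$$
\mathbb EX=\lambda_*^t\,\mathbb E_m\big[X/|P(m)|\big]. \tag{14}
$$

Let $b^\perp$ be the component of $b$ in $m^\perp\cong\mathbb R^2$, and put

$$
\ell_u=\frac{i\,b^\perp}{\phi_u}\in\mathbb C^2,\qquad
\alpha_u=\frac{i\,b\cdot m}{\phi_u}=\frac12\Big(1-\frac{\overline{\phi_u}}{\phi_u}\Big).
$$

We claim that

$$
\mathbb E_m\ell=0,\qquad
\mathbb E_m\ell\ell^{\top}=0,\qquad
\mathbb E_m\alpha=\tfrac12,\qquad
\mathbb E_m\ell\bar\ell^{\top}=pI. \tag{15}
$$

To see this, choose a unit vector $m'\perp m$ and write $u=\iota_m(\phi)+\iota_m(\psi)m'$. Left multiplication by $\omega$ sends $(\phi,\psi)$ to $(\zeta\phi,\zeta\psi)$. Right multiplication sends it to $(\zeta\phi,\bar\zeta\psi)$. Both preserve $\nu_m$, so $\nu_m$ is invariant under multiplying either coordinate alone by $\zeta$.

Invariance in $\phi$ gives the first three identities. Invariance in $\psi$ shows that the real symmetric matrix $\mathbb E_m\ell\bar\ell^\top$ commutes with a rotation of order three, so it is scalar. Its trace is $2p$, because $|\ell_u|^2$ is 2 on outer elements and 0 elsewhere. This proves (15).

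**The limit on one cap.** Uniformly in $u$ and $|\xi|\le B$,

$$
\frac{\phi_u(n_\xi)}{\phi_u}=1+\frac{\ell_u\cdot\xi}{\sqrt t}-\frac{\alpha_u|\xi|^2}{2t}+O(t^{-2}). \tag{16}
$$

Here and below, the dot product is bilinear. Put $W_t=t^{-1/2}\sum_j\ell_{u_j}$. By (15) and the central limit theorem, $W_t$ converges in law to a vector $W\in\mathbb C^2$ whose four real coordinates are independent centered Gaussians of variance $p/2$.

Take logarithms in (16), sum over the inputs, and apply the law of large numbers with (15). We obtain

$$
\frac{P(n_\xi)}{P(m)}=\exp\big(W_t\cdot\xi-\tfrac14|\xi|^2+o(1)\big),\qquad
\frac{R(n_\xi)}{tP(n_\xi)}=\frac1t\sum_j\alpha_{u_j}+O(t^{-1/2})=\frac12+o(1).
$$

The errors tend to zero in probability under $\nu_m$, uniformly on the cap. Also $d\sigma=(1+o(1))\,d\xi/(4\pi t)$. With $z=P(m)/|P(m)|$, it follows that

$$
\frac{S_m}{|P(m)|}-\iota_m\big(zY_B(W_t)\big)\to0\ \text{ in probability},\qquad
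Y_B(w)=\frac1{4\pi}\int_{|\xi|\le B}e^{w\cdot\xi-|\xi|^2/4}d\xi. \tag{17}
$$

By (16) and $\mathbb E_m\ell=0$, we have $\mathbb E_m|P(n_\xi)/P(m)|^2=(1+O(1/t))^t$. Since $|R|\le t|P|$, Cauchy–Schwarz gives, for fixed $B$,

$$
\mathbb E_m\big(|S_m|/|P(m)|\big)^2=O(1). \tag{18}
$$

**Choosing the best member of the coset.** Write $u_j=\omega^{k_j}y_j$, put $k=\sum_jk_j$, and let $J$ count the outer inputs. The product coset is $\omega^kQ_8$, and (13) gives $z=\pm\zeta^ki^J$. For every $w\in\mathbb C$, therefore,

$$
\Psi(\iota_m(zw))=N(i^Jw),\qquad
N(w):=\max\big(|\operatorname{Re}w|,\ |\operatorname{Im}w|/\sqrt3\big).
$$

Only the parity of $J$ matters. For any real-linear functional $\Lambda:\mathbb C^2\to\mathbb R$,

$$
\mathbb E_m\big[(-1)^Je^{i\Lambda(W_t)}\big]=(1-2p+o(1))^t\to0.
$$

Thus this parity is asymptotically uniform and independent of $W_t$. Equation (18) supplies uniform integrability, so (14) and (17) give

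$$
\lambda_*^{-t}\,\mathbb E\Psi(S_m)\to\tfrac12\mathbb E\big[N(Y_B(W))+N(iY_B(W))\big]. \tag{19}
$$

**Why the four contributions add.** Choose disjoint neighborhoods of the four laws $\nu_m$. Let $E_m$ be the event that the empirical law of $u_1,\dots,u_t$ lies in the neighborhood of $\nu_m$. By (14), (18), and the law of large numbers, $\mathbb E[|S_m|\mathbf 1_{E_m^c}]=o(\lambda_*^t)$. At most one $E_m$ occurs, so

$$
\Big|\Psi\Big(\sum_mS_m\Big)-\sum_m\Psi(S_m)\Big|\le2\sum_m|S_m|\mathbf 1_{E_m^c}.
$$

We may therefore add the four limits in (19).

Now let $B\to\infty$. The function $\mathbb E|e^{W\cdot\xi-|\xi|^2/4}|=e^{-(1-p)|\xi|^2/4}$ is integrable. Hence $Y_B(W)$ converges in $L^1$ to the full Gaussian integral $Y=e^{W\cdot W}$. Together with (12), this proves

$$
\lambda_*^{-t}\,\mathbb E\Psi(S)\to2\,\mathbb E[N(Y)+N(iY)].
$$

**Evaluating the constant.** Let $g,g'$ be independent standard Gaussians. Integrating first in $g'$ and then in $g$ gives, for every integer $j$,

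$$
\mathbb E\big[|Y|e^{ij\arg Y}\big]
=\Big(\mathbb E\,e^{p(g^2-g'^2)/2+ijpgg'}\Big)^2
=\frac1{1+(j^2-1)p^2}.
$$

The function $h(\theta)=N(e^{i\theta})$ has period $\pi$. The distribution $h''+h$ consists of masses $2/\sqrt3$ at $\pm\pi/3$ and $\pm2\pi/3$, modulo $2\pi$. Hence $h$ has the absolutely convergent Fourier series

$$
h(\theta)=\frac4{\pi\sqrt3}\sum_{j\text{ even}}\frac{\cos(j\pi/3)}{1-j^2}e^{ij\theta}.
$$

Adding $h(\theta+\pi/2)$ doubles the terms with $j=4k$ and cancels the others. Thus $\mathbb E[N(Y)+N(iY)]$ is the series (2), which proves (11). ∎

In (2), the term $k=0$ contributes more than 2.45, while the others contribute less than .02 in total absolute value. In particular, $c_*>2>2\lambda_*$.

### A.5 The extremal groups

A group might hope to beat $T$ by having many representations of type $A_4$. Their tensor products rule this out.

**Lemma 4 (Few other two-dimensional representations).** *Suppose $G$ has a representation $\rho_1$ of type $A_4$. The two-dimensional irreducible representations that are not twists of $\rho_1$ have total weight at most $1/5$.*

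*Proof.* For two-dimensional $\rho$, write $\bar\rho\otimes\rho=1\oplus\operatorname{Ad}\rho$, where $\operatorname{Ad}\rho:G\to SO(3)$ is the associated rotation action. The representation $\operatorname{Ad}\rho_1$ is irreducible.

Suppose $\operatorname{Ad}\rho$ and $\operatorname{Ad}\rho_1$ have the same character. They are then conjugate in $O(3)=SO(3)\times\{\pm I\}$, and hence in $SO(3)$. After a change of basis, $\rho(x)\rho_1(x)^{-1}$ is always scalar, so $\rho$ is a twist of $\rho_1$.

Now let $\rho,\rho'$ be two-dimensional irreducible representations that are not twists of $\rho_1$. Taking inner products of characters gives

$$
(\rho_1\otimes\rho,\ \rho_1\otimes\rho')=\delta_{\rho\rho'}+(\operatorname{Ad}\rho_1,\ \bar\rho\otimes\rho').
$$

If the last term were nonzero, then $\bar\rho\otimes\rho'\cong\chi\oplus\operatorname{Ad}\rho_1$ for a one-dimensional $\chi$. This would give $\rho'\cong\chi\otimes\rho$ and $\operatorname{Ad}\rho_1\cong\chi\otimes\operatorname{Ad}\rho$. Determinants then give $\chi^3=1$. Both rotation characters are real, so $\chi=1$ wherever the character of $\operatorname{Ad}\rho$ is nonzero. The two characters would agree, a contradiction.

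The representations $\rho_1\otimes\rho$ are therefore distinct, irreducible, and four-dimensional. Each has weight $4w_\rho$, so $5\sum w_\rho\le1$. ∎

**Proof of Theorem 1(b).** Abelian groups have zero excess, so assume $f>1$. By (6), (9), (10), and (11),

$$
\lambda_*^{-t}\beta_t(\rho)\le o(1)+
\begin{cases}
2c_*&\text{for type }A_4,\\
2\lambda_*&\text{for type }V_4,\\
0&\text{for every other }\rho\in\mathcal N.
\end{cases}
$$

The error term is independent of $G$ and $\rho$. We consider three cases.

*No representation has type $A_4$.* Then (5) gives $\varepsilon_t(G)\le(1-1/f)(2\lambda_*+o(1))\lambda_*^t$.

*Some $\rho_1$ has type $A_4$, and $f\ne8$.* Since $\rho_1(K)\cong Q_8$, the order $f$ is a multiple of 8, so $f\ge16$. The twists of $\rho_1$ have total weight at most $4/f\le1/4$. Lemma 4 and (5) give

$$
\varepsilon_t(G)\le\Big(\big(\tfrac14+\tfrac15\big)2c_*+o(1)\Big)\lambda_*^t
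\le\Big(1-\frac1f\Big)\big(.96\,c_*+o(1)\big)\lambda_*^t.
$$

In both of these cases, part (c) gives $\varepsilon_t(G)<(1-1/f)\varepsilon_t(T)$ beyond a threshold independent of $G$. Both inequalities in (b) are then strict.

*Some $\rho_1$ has type $A_4$, and $f=8$.* Now $\rho_1$ is injective on $K$, and hence on each coset of $K$. Two orderings of $x_1,\dots,x_t$ have equal products exactly when the same orderings of $u_1,\dots,u_t$ do. The $u_j$ are independent and uniform on $T$, so $\varepsilon_t(G)=\varepsilon_t(T)$ for every $t$.

It remains to identify the last case. If $\rho_1(x)$ is scalar, then $[x,G]\subseteq K\cap\ker\rho_1=\{e\}$. Together with Schur's lemma, this gives $G/Z(G)\cong A_4$.

Conversely, suppose $G/Z(G)\cong A_4$ and $f=8$. Then $K\cap Z(G)$ has order two, and some irreducible $\rho$ sends its generator to $-I$. Determinants are trivial on $K$, so $d_\rho$ is even. Since $d_\rho^2\le[G:Z(G)]=12$, we get $d_\rho=2$. The type of $\rho$ is a non-cyclic quotient of $A_4$, so it is $A_4$. ∎

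### A.6 Exact exponential rates

**Proof of Theorem 2.** Here $\|\cdot\|$ denotes the operator norm. Let $z^M$ be the product of the $z_x$ over $M$, with multiplicities. Grouping words by their multisets gives

$$
A_\rho(z)^t=\sum_M\Pr(M)\,z^MS_\rho(M). \tag{20}
$$

*The range of $\lambda$.* The polynomial $\det A_\rho(z)$ has a nonzero coefficient at $z_x^{d_\rho}$ for each $x\in\Sigma$. It cannot vanish on the whole torus, so $\lambda>0$.

Also $\|A_\rho(z)\|\le1$. If an eigenvalue had modulus one, strict convexity would make its eigenvector an eigenvector of every $\rho(x)$ with $x\in\Sigma$. This contradicts irreducibility. By compactness, $\lambda<1$.

*The lower bound.* For $\rho\in\mathcal N$, the $K$-fixed vectors form a proper invariant subspace, which must be zero. Thus $\sum_{g\in F(M)}\rho(g)=0$. With $a=\max_gD_M(g)$,

$$
\|S_\rho\|=\Big\|\sum_{g\in F(M)}\big(a-D_M(g)\big)\rho(g)\Big\|\le fa-1.
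$$

By (20), $f\varepsilon_t\ge\mathbb E\|S_\rho\|\ge\|A_\rho(z)^t\|\ge(\operatorname{spr}A_\rho(z))^t$. Now maximize over $\rho$ and $z$.

*The upper bound.* In a suitable orthonormal basis, $A_\rho(z)$ is a diagonal matrix of norm at most $\lambda$ plus a strictly upper triangular matrix of norm at most 2. Any product of these two matrices with at least $d_\rho$ strictly triangular factors vanishes. Hence

$$
\|A_\rho(z)^t\|\le\sum_{k<d_\rho}\binom tk2^k\lambda^{t-k}\le c\,(t+1)^{d_{\max}-1}\lambda^t.
$$

Integrating (20) against $\overline{z^M}$ over the torus gives the same bound for $\Pr(M)\|S_\rho(M)\|$. There are at most $(t+1)^{|\Sigma|-1}$ multisets. Sum over them and apply (5).

*Symmetric laws.* Testing $A_\rho(z)$ on a unit eigenvector proves "$\le$" in (3). Conversely, given $v$, choose $z_x$ so that $z_xv^*\rho(x)v=|v^*\rho(x)v|$, with $z_x=1$ when this vanishes. Then $z_{x^{-1}}=\bar z_x$, so $A_\rho(z)$ is Hermitian. Its spectral radius is at least $v^*A_\rho(z)v=\mathbb E|v^*\rho(x)v|$. ∎

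**Infinite groups with finite classes.** Suppose $K$ and the generating alphabet $\Sigma$ are finite. Each conjugacy class lies in a coset of $K$, so each generator has a centralizer of finite index. Thus $Z(G)$ has finite index and is a finitely generated abelian group. It has a finite-index subgroup $Z_0$ containing no nonidentity element of $K\cup\Sigma\Sigma^{-1}$. The map $G\to G/Z_0$ is injective on $\Sigma$ and on each coset of $K$. It therefore preserves $f$ and every $C_t$, and Theorem 2 applies to $G/Z_0$.

**Proof of Corollary 1.** Put $r=|v^*\rho(x)v|$, with $x$ uniform. Schur orthogonality gives $\mathbb Er^2=1/d_\rho$, so $\mathbb Er\le d_\rho^{-1/2}$. Since $3^{-1/2}<\lambda_\circ$, part (a) follows from (3) and Lemma 3.

For (b), let $\tilde r$ equal 1 with probability $d^{-2}$ and $(d+1)^{-1/2}$ otherwise. Then $\mathbb E\tilde r$ is the stated bound, $\mathbb E\tilde r^2=1/d$, and $\mathbb E\tilde r^4=2/(d(d+1))$. If $d_\rho>d$, then $\mathbb Er\le(d+1)^{-1/2}<\mathbb E\tilde r$.

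If $d_\rho=d$, the positive semidefinite matrix $\Omega=\mathbb E(\rho(x)vv^*\rho(x)^*)^{\otimes2}$ has trace one and is supported on the symmetric square. Hence $\mathbb Er^4=\operatorname{tr}\Omega^2\ge2/(d(d+1))$, and Lemma 2 gives the bound.

Equality forces $r\in\{1,(d+1)^{-1/2}\}$. Conversely, that condition and $\mathbb Er^2=1/d$ give $r$ the law of $\tilde r$. In particular, the stabilizer of the line $\mathbb Cv$ then has index $d^2$. ∎

### A.7 Convergence in every group

We prove Theorem 3. Revealing $x_t$ in addition to $M$ gives optimal accuracy $C_{t-1}$, so $C_t\le C_{t-1}$. Since $C_t\ge1/f$, it suffices to show that $\lim C_t\le1/b$ for each integer $b$ with $2\le b\le f$.

**A multiset with many products.** We claim that some multiset over the support $\Sigma$ has orderings with at least $b$ distinct products. Otherwise, choose a multiset whose set $\Pi$ of products has maximum size, so that $|\Pi|<b$.

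For $x\in\Sigma$, both $x\Pi$ and $\Pi x$ consist of products of the multiset enlarged by $x$. Maximality gives $x\Pi=\Pi x$. Similarly, $\Pi xy=\Pi yx$ for $x,y\in\Sigma$. The subgroup $\{g:\Pi g=\Pi\}$ is therefore normal and contains the commutators of all generators. It contains $K$, so $|\Pi|\ge f\ge b$, a contradiction.

**Conditioning on special blocks.** Fix $b$ orderings of one multiset with distinct products, and let $Y$ be the set of those products. These words have the same positive probability. Divide the input into blocks of their common length and a remainder. Call a block *special* if it equals one of the $b$ words.

Reveal the locations of the special blocks and all letters outside them. This information determines $M$, so it can only improve accuracy. Given it,

$$
q_t=h_0y_1h_1\cdots y_nh_n,
$$

where the $h_k$ are fixed and the $y_k$ are independent and uniform on $Y$. The number $n$ of special blocks tends to infinity in probability.

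**Large atoms must shrink.** We use a standard $\ell^2$ decrement argument. Let $\mu_k$ be the law of $h_0y_1\cdots y_kh_k$, and let $a_k=\mu_k(g_k)$ be its largest atom. The $a_k$ are non-increasing. Put $\mu_k^y(g)=\mu_k(gy^{-1})$ and $\bar\mu_k=b^{-1}\sum_{y\in Y}\mu_k^y$. Since $\mu_{k+1}$ is a translate of $\bar\mu_k$,

$$
\|\mu_k\|_2^2-\|\mu_{k+1}\|_2^2
=\frac1b\sum_{y\in Y}\|\mu_k^y-\bar\mu_k\|_2^2
\ge\frac1b\sum_{y\in Y}\big(a_k-\bar\mu_k(g_ky)\big)^2
\ge\Big(a_k-\frac1b\Big)_+^2.
$$

The last step uses convexity and $\sum_y\bar\mu_k(g_ky)\le1$. Summing over $0\le k<n$ gives $a_n\le1/b+n^{-1/2}$ when $n\ge1$. Hence

$$
C_t\le\frac1b+\mathbb E\,\max(n,1)^{-1/2}\longrightarrow\frac1b.\qquad∎
$$
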